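# d-dimensional Geometric Knapsack in Dynamic Streams: A Loss of 3/2 per Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the packing of $d$-dimensional boxes with profits into the unit cube, axis-parallel and without rotations, when the boxes are inserted and deleted in a data stream. Side lengths are multiples of $1/\Delta$, the dimension $d$ is fixed, and the computation after the stream is unrestricted.

If boxes may be used repeatedly, we show that the threshold for one-pass approximation in polylogarithmic space is exactly $(3/2)^d$, for every $d$. A deterministic algorithm achieves the ratio $(1+\epsilon)(3/2)^d$, and every ratio below $(3/2)^d$ requires $\Omega(\Delta)$ bits, even with randomization. If each box may be used only once, the lower bound still holds and we match it within a factor $O(d)$. Thus the base of the exponent is $3/2$ in both versions.

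For streams without deletions we show that polylogarithmic space still forces a ratio exponential in $d$, even with several passes. In that model we do not determine the base.

## 1 Introduction

The knapsack problem has two standard generalizations to $d$ dimensions. In the vector version, the weights of the chosen items must respect $d$ capacities. In the *geometric* version, each item is a box with $d$ side lengths and a profit. A *packing* places translates of boxes in $[0,1]^d$ with disjoint interiors, and $\mathrm{OPT}$ denotes the largest total profit of a packing. In the *0/1 problem* each input box may be used once. In the *unbounded problem*, which goes back to Gilmore and Gomory [14], it may be used any number of times.

We consider both problems on a *dynamic stream* of at most $n$ updates. Each update inserts a box or deletes a box that is present. Sides come from $\{\frac1\Delta,\frac2\Delta,\ldots,1\}$ and profits from $\{1,\ldots,\Delta\}$, where $\Delta\ge2$. An algorithm has ratio $\rho\ge 1$ if, at the end of the stream, it reports a value in $[\mathrm{OPT}/\rho,\mathrm{OPT}]$. A randomized algorithm must do so with probability at least $2/3$. We count the bits kept while the stream is read and do not restrict the final computation. Algorithms make one pass unless we say otherwise. Our algorithms also report a *template*, which says how many boxes to take from each class of similar boxes. Our lower bounds apply even if only the value is reported.

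Ganguly and Sohler [13] studied the vector version on streams of insertions. They round weights on a logarithmic scale that refines towards both $0$ and $1$, and show that the resulting histogram gives the ratio $O(\sqrt d)$. They also use exactly fitting items to prove a lower bound of the same order. Cormode and Veselý [9] gave streaming algorithms for bin packing and vector bin packing. We know of no earlier streaming bounds for geometric knapsack.

Work on the geometric problem has concentrated on running time. Gálvez et al. [12] obtain the ratio $17/9+\epsilon$ for rectangles, and Sharma [18] obtains $(1+\epsilon)3^d$ for boxes. Buchem, Deuker and Wiese [4] give dynamic algorithms with small update time.

The cost of rounding boxes has mainly been studied for bin packing. In general dimension the standard tool is harmonic rounding, which loses a factor of about $1.691$ per rounded dimension [6, 10]. In the plane, Jansen and Prädel [15] obtain the asymptotic ratio $3/2+\epsilon$ by rounding, and Bansal and Khan [1] prove limits for algorithms based on rounding. Our lower bounds place no condition on how an algorithm summarizes its input.

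**Contributions and Overview.** For every fixed $d$ and $\epsilon>0$, we prove the following bounds on the best ratio attainable in space polylogarithmic in $\Delta$ and $n$. The upper bounds are deterministic and omit a factor $1+\epsilon$. The lower bounds hold for randomized algorithms.

| Stream | Problem | Lower bound | Upper bound |
|---|---|---|---|
| dynamic | unbounded | $(3/2)^d$ | $(3/2)^d$ |
| dynamic | 0/1 | $(3/2)^d$ | $(1+\frac{2d}3)(3/2)^d+1$ |
| dynamic | 0/1, all sides at least a constant $c\in(0,\frac13]$ | $(3/2)^d$ | $(3/2)^d+1$ |
| insertions only | both | $\frac12(3/2)^{\lfloor d/2\rfloor}$ | as above |
| insertions only, $O(1)$ passes | both | $(4/3)^{\lfloor d/2\rfloor}$ | as above |

The upper bounds are Theorems 1 and 2, and the lower bounds are Theorems 3, 4 and 5. In the first row the transition is abrupt. Polylogarithmic space suffices just above $(3/2)^d$, and $\Omega(\Delta)$ bits are necessary just below it.

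Our summary extends the rounding of [13] by refining the scale on both sides of every multiple of $1/6$. The analysis is different. We apply a random monotone map to each axis of an optimal packing, and fill the image of each box with rounded copies of that box. The main step is an explicit family of six maps. For every interval not confined to one end of $[0,1]$, the six images together hold at least four rounded copies. The fraction $4/6$ is the source of the constant $3/2$.

In the 0/1 problem the required copies may not exist. We resolve this by splitting the boxes into three kinds. Boxes from small classes are recovered exactly and need no rounding. Boxes from large classes without a thin side have enough copies. Thin boxes can be stacked in layers, which lets us average over the random maps.

The matching lower bound cuts the cube into $2^d$ boxes at a hidden point. A small summary cannot tell whether these boxes are present or only slightly larger ones are.

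## 2 Compressed representation

Fix $0<\epsilon\le1$, and put
$$\delta=\frac{\epsilon}{20d},\qquad \lambda=1+\delta,\qquad \gamma=\tfrac23(1-4\delta).$$
We call the numbers $0,\frac16,\frac26,\ldots,1$ *anchors*. For $0<\ell\le1$ define
$$U(\ell)=\ell+\delta\cdot\min\{|\ell-z|: z\text{ is an anchor}\}.$$
The function $U$ is increasing, and every anchor $z$ satisfies
$$U(\ell)\le z+\lambda(\ell-z)\qquad\text{if } z\le\ell, \tag{1}$$
$$U(\ell)\le z-(1-\delta)(z-\ell)\qquad\text{if } z\ge\ell. \tag{2}$$
In particular, $U(\ell)\le\lambda\ell$ and $U(\ell)\le1$.

Let $G$ consist of those numbers in $(0,1]$ that are anchors or have the form $z\pm\lambda^k/(6\Delta)$, for an anchor $z$ and an integer $k\ge0$. Then $|G|=O(\delta^{-1}\log\Delta)$. Let $up(\ell)$ be the smallest element of $G$ that is at least $\ell$.

**Lemma 1.** *For $\ell\in\{\frac1\Delta,\ldots,1\}$ we have $\ell\le up(\ell)\le U(\ell)$.*

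*Proof.* This is clear if $\ell$ is an anchor. Otherwise let $z$ be a nearest anchor, and let $D=|\ell-z|\ge1/(6\Delta)$. Each of the intervals $[D,\lambda D]$ and $[D/\lambda,D]$ contains a number $\lambda^k/(6\Delta)$ with $k\ge0$. If $z<\ell$, add the first of these numbers to $z$. If $z>\ell$, subtract the second from $z$. The result is an element of $G$ in $[\ell,\ell+\delta D]$. □

A box is *rounded* by applying $up$ to each side and rounding its profit down to a power of $\lambda$. The rounded box is the *type* of the original box. The number of types is
$$T=\big(O(\delta^{-1}\log\Delta)\big)^{d+1}.$$

**Compressed instance.** For the unbounded problem we keep one counter per type. The compressed instance contains the rounded box of each type whose final count is positive.

For the 0/1 problem, let $\sigma=\delta/(T+1)$ and $K=\lceil\sigma^{-d}\rceil$. A type is *light* if its final count is at most $K$, and *heavy* otherwise. We recover the boxes of light types by the standard power-sum method.

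Identify the possible input boxes with $1,\ldots,\Delta^{d+1}$, and let $n_x$ be the current multiplicity of box $x$. Let $P$ be the least prime larger than $n$ and $\Delta^{d+1}$. For each type $\tau$ we maintain
$$\sum_{x\text{ of type }\tau}n_x\,x^j \bmod P,\qquad j=0,\ldots,2K-1.$$
The sum for $j=0$ is the count of the type. Two multiplicity vectors with at most $K$ nonzero entries each differ in at most $2K$ places. Since a Vandermonde matrix is nonsingular, they have the same sums only if they are equal. Hence the sums determine all boxes of every light type.

The compressed 0/1 instance contains the boxes of light types unchanged, and the boxes of heavy types in rounded form with their multiplicities.

**Space requirement.** The summary for the unbounded problem uses $O(T\log n)$ bits. The summary for the 0/1 problem uses
$$O(TK\log P)=(2d\epsilon^{-1}\log\Delta)^{O(d^2)}\log n$$
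bits. Both are linear in the multiplicities, so they support deletions.

In both cases the algorithm solves the compressed instance by exhaustive search. It reports the optimal value $W$, with the multiset of chosen boxes as its template. Replacing a rounded box by any input box of that type keeps a packing feasible and does not decrease its profit. So the template is feasible for the input, and $W\le\mathrm{OPT}$. It remains to bound $W$ from below.

## 3 Stretching Maps and their Products

**Definition 1.** *A* stretching map *is a nondecreasing function $f:[0,1]\to[0,1]$, not necessarily continuous. Its* yield *on an interval $I=[a,c]\subseteq[0,1]$ with $a<c$ is*
$$m_f(I)=\left\lfloor\frac{f(c)-f(a)}{U(c-a)}\right\rfloor.$$
*The* reflection *of $f$ is the map $x\mapsto1-f(1-x)$.*

By Lemma 1, the image $[f(a),f(c)]$ of a side of an input box has room for $m_f(I)$ rounded copies of that side. We want a random map whose expected yield is close to $2/3$ on every interval.

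As a first attempt, consider three maps. One doubles the left half of $[0,1]$, one doubles the right half, and one jumps from $0$ to $1$ at the midpoint. Together they hold two unrounded copies of every interval. However, these copies often fit exactly, so no room is left for rounding. The following six maps create that room.

$$f_1(x)=\begin{cases}0,&x<\delta,\\ \frac12-2\lambda(\frac16-x),&\delta\le x\le\frac16,\\ \min\{\frac12+4(x-\frac16),\ 1-2\lambda(\frac13-x)\},&\frac16<x\le\frac13,\\ 1,&x>\frac13,\end{cases}$$

$$f_2(x)=\begin{cases}0,&x<\delta,\\ \lambda x,&\delta\le x\le\frac13,\\ 1-\lambda(\frac12-x),&\frac13<x\le\frac12,\\ 1,&x>\frac12,\end{cases}\qquad f_3(x)=\begin{cases}0,&x<\delta,\\ \frac{x-\delta}{1-2\delta},&\delta\le x\le1-\delta,\\ 1,&x>1-\delta,\end{cases}$$

$$f_4(x)=\begin{cases}\max\{0,\ 2\lambda(x-\frac13)\},&x<\frac12,\\ \frac12,&x=\frac12,\\ \min\{1,\ 1-2\lambda(\frac23-x)\},&x>\frac12.\end{cases}$$

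Let $f_5$ and $f_6$ be the reflections of $f_1$ and $f_2$. The maps $f_3$ and $f_4$ are their own reflections. All six are nondecreasing. On $[\delta,\frac13]$, the map $f_1$ is continuous and has slope at least $2\lambda$.

**Lemma 2.** *If $I=[a,c]$ satisfies $c\ge\delta$ and $a\le1-\delta$, then $\sum_{j=1}^6m_{f_j}(I)\ge4$.*

*Proof.* Write $\ell=c-a$, $g_j=f_j(c)-f_j(a)$ and $m_j=m_{f_j}(I)$. Reflecting $I$ permutes the six yields, so we may assume that $a+c\le1$. Since $\delta\le1/20$, inequality (2) gives
$$2U(x)\le1-\lambda(\tfrac12-x)\qquad\text{for }x\le\tfrac12, \tag{3}$$
$$3U(x)\le1-2\lambda(\tfrac13-x)\qquad\text{for }x\le\tfrac13, \tag{4}$$
$$3U(x)\le\tfrac12-2\lambda(\tfrac16-x)\qquad\text{for }x\le\tfrac16. \tag{5}$$

*Case 1: $a<\delta$.* Here $g_j=f_j(c)$ for $j\le4$. As $U(\ell)\le U(c)$, it suffices to compare $f_j(c)$ with $U(c)$.

*Case 1.1: $c\le\frac13$.* We have $f_2(c)=\lambda c\ge U(c)$. We also have $f_1(c)\ge3U(c)$. For $c\le\frac16$ this is (5). For $c>\frac16$ it follows from (4) and from $3U(c)\le\frac12+4(c-\frac16)$, which holds by (1). Thus $m_1\ge3$ and $m_2\ge1$.

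*Case 1.2: $\frac13<c\le\frac12$.* By (3), $2U(c)\le f_2(c)\le f_1(c)$. Thus $m_1,m_2\ge2$.

*Case 1.3: $c>\frac12$.* By (1), $U(c)\le\min\{1,\frac12+\lambda(c-\frac12)\}$. On the other hand, $f_1(c)=f_2(c)=1$ and
$$f_3(c)=\min\Big\{1,\ \tfrac12+\tfrac{c-1/2}{1-2\delta}\Big\},\qquad f_4(c)=\min\big\{1,\ 1-\tfrac\lambda3+2\lambda(c-\tfrac12)\big\}.$$
All four values are at least $U(c)$. Thus $m_1,m_2,m_3,m_4\ge1$.

*Case 2: $a\ge\delta$.* Now $c\le1-\delta$, so $\lambda c\le1$. Also $g_3=\ell/(1-2\delta)\ge\lambda\ell\ge U(\ell)$, so $m_3\ge1$. We must find three more copies.

*Case 2.1: $c\le\frac13$.* Here $g_1\ge2\lambda\ell$ and $g_2=\lambda\ell$. Thus $m_1\ge2$ and $m_2\ge1$.

*Case 2.2: $a\le\frac13<c\le\frac12$.* We have $g_2=1-\lambda(\frac12-\ell)$, so $m_2\ge2$ by (3). Moreover, $g_1\ge2\lambda(\frac13-a)$ and $g_4\ge2\lambda(c-\frac13)$. These two bounds add up to $2\lambda\ell$, so one of them is at least $\lambda\ell$. Thus $m_1+m_4\ge1$.

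*Case 2.3: $a\le\frac13$ and $\frac12<c\le\frac23$.* We have $g_2=1-\lambda a\ge\lambda\ell$. As in Case 1.3, $g_4=f_4(c)\ge U(c)\ge U(\ell)$. Hence $m_2,m_4\ge1$, and it suffices to show that $m_1\ge1$ or $m_4\ge2$.

Suppose that $a=\frac16-s$ with $s\ge0$. Then $\ell\le\frac12+s$, and (1) gives
$$U(\ell)\le\tfrac12+\lambda s\le\tfrac12+2\lambda s=g_1.$$

Suppose instead that $a=\frac16+s$ with $s>0$, and write $c=\frac23-r$. Then $\ell=\frac12-s-r$, and (2) gives
$$U(\ell)\le\tfrac12-(1-\delta)(s+r).$$
If $r\ge4s$, then $U(\ell)\le\frac12-4s\le g_1$. If $r<4s$, then $(1-\delta)(s+r)\ge\frac54(1-\delta)r\ge\lambda r$, and so $2U(\ell)\le1-2\lambda r=g_4$.

*Case 2.4: $a\le\frac13$ and $c>\frac23$.* We have $g_4=1$ and $g_2=1-\lambda a\ge\lambda\ell$. Since $\lambda(1-a)\le1$, we also have $g_6=1-\lambda(1-c)\ge\lambda\ell$. Thus $m_2,m_4,m_6\ge1$.

*Case 2.5: $a>\frac13$.* The assumption $a+c\le1$ gives $a<\frac12$ and $c<\frac23$. If $c\le\frac12$, then $g_2=\lambda\ell$ and $g_4\ge2\lambda\ell$, so $m_2+m_4\ge3$. If $c>\frac12$, then $g_4=1-2\lambda(\frac13-\ell)$, so $m_4\ge3$ by (4). □

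The intervals excluded by Lemma 2 lie very close to an end of $[0,1]$. Two rarely used maps take care of them.

**Lemma 3.** *There is a finitely supported distribution on stretching maps $f$ such that $\mathsf E[m_f(I)]\ge\gamma$ for every interval $I\subseteq[0,1]$ of positive length.*

*Proof.* Let $f_7(x)=\min\{1,x/\delta\}$, and let $f_8$ be its reflection. Choose each of $f_1,\ldots,f_6$ with probability $(1-4\delta)/6$, and each of $f_7,f_8$ with probability $2\delta$.

If Lemma 2 applies to $I$, the expected yield is at least $4(1-4\delta)/6=\gamma$. Otherwise $I$ lies in $[0,\delta)$ or in $(1-\delta,1]$. Then $f_7$ or $f_8$ has yield at least $\lfloor1/(\delta\lambda)\rfloor\ge1/(2\delta)$, and the expected yield is at least $1$. □

We now apply these maps to all axes. Transforming a packing one axis at a time is also the idea behind the conservative scales of Fekete and Schepers [11]. Here the transformation is random, and it depends on the position of a side as well as on its length.

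**Lemma 4.** *Let $F$ be a packing in $[0,1]^k$, $k\ge0$, of boxes with sides in $\{\frac1\Delta,\ldots,1\}$. There is a finitely supported distribution on packings of rounded copies of these boxes, in which every box of $F$ has at least $\gamma^k$ copies in expectation.*

*Proof.* Draw $f^{(1)},\ldots,f^{(k)}$ independently according to Lemma 3. To a box placed at $\prod_i[a_i,c_i]$, assign the region $\prod_i[f^{(i)}(a_i),f^{(i)}(c_i)]$.

For any two boxes of $F$ there is a coordinate in which one ends no later than the other begins. By monotonicity the same holds for their regions. So the regions have disjoint interiors.

By Lemma 1, the region of a box holds a grid of $\prod_im_{f^{(i)}}([a_i,c_i])$ rounded copies. By independence, this product has expectation at least $\gamma^k$. □

Write $p(F)$ for the profit of $F$. Taking $k=d$ and choosing the best outcome in Lemma 4, we obtain a packing of rounded copies whose rounded profit is at least
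$$\gamma^d\,p(F)/\lambda. \tag{6}$$

### Packing Thin Boxes

The packing in (6) may use more boxes of some type than the input contains. For boxes that are thin in a common direction, we avoid this by using different outcomes of Lemma 4 in different layers. The layers are filled as in the strip packing algorithm of Kenyon and Rémila [16].

**Lemma 5.** *Let $F$ be a packing of input boxes whose rounded sides in one direction $j$ are all at most $\sigma$. Then some subset of $F$ can be packed in rounded form, using each box once, with rounded profit at least $(1-\delta)\lambda^{-2}\gamma^{d-1}p(F)$.*

*Proof.* Call the side in direction $j$ the height of a box, and the product of the other sides its base. Let $F$ contain $u_\tau$ boxes of type $\tau$, and let $h_\tau\le\sigma$ be their rounded height.

Cut $F$ at a uniformly random height. The bases of the boxes whose interiors are cut form a packing in dimension $d-1$. Apply Lemma 4 to this packing, and let $N_\tau$ be the number of resulting rounded bases that come from boxes of type $\tau$. A box of type $\tau$ is cut with probability at least $h_\tau/\lambda$. Therefore
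$$\mathsf E[N_\tau]\ge\gamma^{d-1}u_\tau h_\tau/\lambda.$$

The random vector $(N_\tau)_\tau\in\mathbb R^T$ takes finitely many values. By Carathéodory's theorem, its mean is a convex combination $\sum_iw_iN^{(i)}$ of at most $T+1$ of these values. For each $i$ create a layer of height $(1-\delta)w_i+\sigma$. The layers have total height at most $1-\delta+(T+1)\sigma\le1$.

On the floor of layer $i$, place a packing of bases with count vector $N^{(i)}$. Above a base of type $\tau$ there is room for $\lceil(1-\delta)w_i/h_\tau\rceil$ rounded boxes of that type, because $h_\tau\le\sigma$. The total number of places for type $\tau$ is thus at least
$$(1-\delta)\,\mathsf E[N_\tau]/h_\tau\ \ge\ (1-\delta)\lambda^{-1}\gamma^{d-1}u_\tau.$$

Fill these places until either the places or the $u_\tau$ boxes run out. This packs at least a fraction $(1-\delta)\lambda^{-1}\gamma^{d-1}$ of the boxes of each type. Rounding the profits loses at most another factor $\lambda$. □

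We can now state the guarantees of the two algorithms. Our choice of $\delta$ ensures that
$$\lambda^2(1-\delta)^{-1}(1-4\delta)^{-d}\le e^{8d\delta}\le1+\epsilon. \tag{7}$$

**Theorem 1.** *For $d\ge1$ and $0<\epsilon\le1$, there is a deterministic one-pass algorithm for the unbounded problem on dynamic streams with ratio $(1+\epsilon)(3/2)^d$. It uses $\big(O(d\epsilon^{-1}\log\Delta)\big)^{d+1}\log n$ bits.*

*Proof.* Apply (6) to an optimal packing. Every type that it uses occurs in the compressed instance, so $W\ge\gamma^d\,\mathrm{OPT}/\lambda$. The ratio follows from (7), and the space was bounded in Section 2. □

**Theorem 2.** *For $d\ge1$ and $0<\epsilon\le1$, there is a deterministic one-pass algorithm for the 0/1 problem on dynamic streams with ratio*
$$(1+\epsilon)\Big(\big(1+\tfrac{2d}3\big)(3/2)^d+1\Big).$$
*It uses $(2d\epsilon^{-1}\log\Delta)^{O(d^2)}\log n$ bits. If all sides are at least a given constant $c>0$, the ratio improves to $(1+\epsilon)\big((3/2)^d+1\big)$.*

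*Proof.* Partition an optimal packing into parts $L,F_0,F_1,\ldots,F_d$. The boxes of light types go to $L$. A box of a heavy type goes to $F_j$ if $j$ is the first direction in which its rounded side is at most $\sigma$. It goes to $F_0$ if there is no such direction.

The boxes of $L$ occur unchanged in the compressed instance, so $p(L)\le W$.

Next apply (6) to $F_0$. Every box in the resulting packing has volume greater than $\sigma^d$, so that packing has at most $K$ boxes. All their types are heavy, so the compressed instance contains enough boxes of each. Hence $p(F_0)\le\lambda\gamma^{-d}W$.

Finally, Lemma 5 gives $p(F_j)\le\lambda^2(1-\delta)^{-1}\gamma^{-(d-1)}W$ for $j\ge1$. Adding these bounds and using (7), we get
$$\mathrm{OPT}\le(1+\epsilon)\big(1+(3/2)^d+d\,(3/2)^{d-1}\big)W.$$

For the last statement, use $\sigma=\min\{\delta/(T+1),\,c/2\}$. Then $F_1,\ldots,F_d$ are empty. □

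## 4 Lower Bounds: Streams with and without Deletions

All bounds in this section hold for the 0/1 problem and for the unbounded problem. This is because the good packings we exhibit use each input box at most once, while our upper bounds on profit allow repetitions. We first show that the ratio in Theorem 1 is optimal.

**Theorem 3.** *Let $d\ge1$ and $\Delta\ge\max\{12,2^d\}$. Every randomized one-pass algorithm for dynamic streams with ratio less than $(3/2)^d$ uses $\Omega(\Delta/(d4^d))$ bits. This holds even for streams of length at most $\Delta^d$ in which all sides lie in $(\frac13,\frac23)$.*

For $y\in(\frac12,\frac23)^d$ and $A\subseteq\{1,\ldots,d\}$, let $Q_A(y)$ be the box whose side $i$ is $y_i$ for $i\in A$ and $1-y_i$ for $i\notin A$. Give it profit $2^{|A|}$. Cutting the cube at the point $y$ produces exactly these $2^d$ boxes, and their total profit is $3^d$.

Let $H\subseteq\{1,\ldots,d\}$. We call a box *$H$-oversized for $y$* if there is a set $A$ with the following three properties.

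1. The box has profit $2^{|A|}$.
2. Its sides in $A$ exceed $\frac12$, and its other sides exceed $\frac13$.
3. For each $i\in H$, its side $i$ is strictly longer than side $i$ of $Q_A(y)$.

**Lemma 6.** *A packing of boxes that are $H$-oversized for $y$ has profit at most $3^d(2/3)^{|H|}$.*

*Proof.* On each axis $i\in H$, mark the points $1-y_i$ and $y_i$. An open interval in $[0,1]$ that is longer than $y_i$ contains both marks. One that is longer than $1-y_i$ contains at least one, since $2y_i-1<1-y_i$.

On each other axis, mark $\frac13,\frac12,\frac23$. An open interval longer than $\frac13$ contains $\frac13$ or $\frac23$. One that is longer than $\frac12$ also contains $\frac12$.

The marks span a grid of $2^{|H|}3^{d-|H|}$ points. Each box contains at least $2^{|A|}$ of them in its interior, and no point lies in the interior of two boxes. □

We also need a form of the augmented indexing bound [2, 17]. Let $\Gamma$ be a finite set, partitioned into $g$ linearly ordered parts called *lines*. For $X\in\{0,1\}^\Gamma$ and $v\in\Gamma$, let $X^{(v)}$ consist of all bits of $X$ except those at $v$ and after $v$ on its line. The following lemma is proved in Appendix A.

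**Lemma 7.** *Let $X$, $v$ and $R$ be independent, with $X$ uniform in $\{0,1\}^\Gamma$ and $v$ uniform in $\Gamma$. Let $Z$ be an $s$-bit function of $(X,R)$, and let $b\in\{0,1\}$. Conditioning on $X_v=b$ changes the probability of any event determined by $(v,R,X^{(v)},Z)$ by at most $\sqrt{sg/|\Gamma|}$.*

*Proof of Theorem 3.* Let $Y$ be the set of multiples of $1/\Delta$ in $(\frac12,\frac23)$. Put $N=|Y|$, so that $\Delta/12\le N\le\Delta/4$, and let $\Gamma=Y^d$. List the subsets of $\{1,\ldots,d\}$ as $A_1,\ldots,A_t$, where $t=2^d$.

For each $j$, partition $\Gamma$ into *$j$-lines*. One step along a $j$-line adds $1/\Delta$ to the coordinates in $A_j$ and subtracts $1/\Delta$ from the others. Such a step lengthens every side of $Q_{A_j}$. The first point of a line lies on one of $d$ faces of $\Gamma$, so there are at most $dN^{d-1}$ lines.

Given strings $X^1,\ldots,X^t\in\{0,1\}^\Gamma$ and a point $y\in\Gamma$, form the following stream.

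1. For $j=1,\ldots,t$, block $j$ inserts $Q_{A_j}(v)$ for every $v$ with $X^j_v=1$.
2. Then, for every $j$, delete the boxes of block $j$, except those for which $v=y$ or $v$ comes after $y$ on its $j$-line.

The stream has at most $2tN^d\le\Delta^d$ updates. If $X^j_y=1$ for all $j$, then $\mathrm{OPT}\ge3^d$. If $X^j_y=0$ for all $j$, then every remaining box is $\{1,\ldots,d\}$-oversized for $y$, and Lemma 6 gives $\mathrm{OPT}\le2^d$.

Consider an $s$-bit algorithm with ratio less than $(3/2)^d$, and say that it *accepts* if it reports a value greater than $2^d$. For $b\in\{0,1\}$ and $0\le j\le t$, let $q_j^b$ be its acceptance probability in the following experiment. Draw $y$ and all the strings uniformly and independently, and then overwrite $X^i_y$ with $b$ for every $i>j$. We have
$$q_0^1\ge\tfrac23,\qquad q_0^0\le\tfrac13,\qquad q_t^0=q_t^1. \tag{8}$$

Experiment $j-1$ is experiment $j$ conditioned on $X^j_y=b$. To compare them, apply Lemma 7 to the $j$-lines, with $X=X^j$ and $v=y$. Let $R$ consist of the coins of the algorithm and the other strings before overwriting. Let $Z$ be the memory after block $j$.

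In experiment $j$, the first $j$ blocks do not depend on $y$. So $Z$ is a function of $(X,R)$. The rest of the stream is determined by $(y,R,X^{(y)})$, because the deletions from block $j$ involve only the bits in $X^{(y)}$. Lemma 7 therefore gives
$$|q_j^b-q_{j-1}^b|\le\sqrt{sd/N}.$$
Together with (8), this yields $\frac13\le2t\sqrt{sd/N}$. Hence $s\ge N/(36\,d\,4^d)$. □

Without deletions, we cannot remove the boxes that are smaller than the exactly fitting ones. We can still arrange that every other box is too long in about half of the directions.

**Theorem 4.** *Fix $d$. Every randomized one-pass algorithm for streams of insertions with ratio less than $\frac12(3/2)^{\lfloor d/2\rfloor}$ uses $\Omega(\Delta^{1/2^d})$ bits.*

The proof chains several indexing instances, in the manner of Cormode, Dark and Konrad [8].

*Proof.* Let $t$ and $A_1,\ldots,A_t$ be as above, and let $H=\{1,\ldots,\lfloor d/2\rfloor\}$. For large $\Delta$, put
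$$N=\big\lfloor\tfrac14(\Delta/100)^{1/t}\big\rfloor,\qquad r_j=(4N)^{t-j}/\Delta\quad(0\le j\le t).$$
Then $r_0\le1/100$. Choose $e_j\in\{-1,1\}^d$ so that moving $v$ in direction $e_j$ lengthens the sides of $Q_{A_j}(v)$ in $H$ and shortens the others.

Let all coordinates of $z_0$ equal $\lfloor7\Delta/12\rfloor/\Delta$. Given indices $k_1,\ldots,k_t\in\{1,\ldots,N\}$, define
$$z_j=z_{j-1}+3r_jk_je_j,\qquad y=z_t.$$
Then
$$\|y-z_j\|_\infty\le3N\sum_{i>j}r_i\le\frac{3N}{4N-1}\,r_j\le r_j. \tag{9}$$

Given also strings $X^1,\ldots,X^t\in\{0,1\}^N$, form a stream of $t$ blocks. For every $k$ with $X^j_k=1$, block $j$ inserts the box $Q_{A_j}(z_{j-1}+3r_jke_j)$ with every side shortened by $r_j$. Its sides in $A_j$ are within $0.03$ of $7/12$, and its other sides are within $0.03$ of $5/12$. Also $y\in(\frac12,\frac23)^d$.

By (9), the box with $k=k_j$ fits inside $Q_{A_j}(y)$. If $k>k_j$, its sides in $H$ exceed those of $Q_{A_j}(y)$ by at least $3r_j-2r_j>0$, so it is $H$-oversized. If $k<k_j$, the same holds with the complement of $H$ in place of $H$.

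Thus $\mathrm{OPT}\ge3^d$ if all the bits $X^j_{k_j}$ are $1$. If they are all $0$, we apply Lemma 6 to the two kinds of boxes separately and obtain
$$\mathrm{OPT}\le2\cdot3^d(2/3)^{\lfloor d/2\rfloor}.$$
Say that the algorithm accepts if it reports more than this value.

Define $q_j^b$ as before, now drawing all indices and strings uniformly and overwriting $X^i_{k_i}$ with $b$ for $i>j$. Then (8) holds. Apply Lemma 7 with a single line, $X=X^j$ and $v=k_j$, and include the other indices in $R$. The first $j$ blocks do not depend on $k_j$, and the later blocks are determined by $(k_j,R)$. Hence $|q_j^b-q_{j-1}^b|\le\sqrt{s/N}$, and so $s\ge N/(36t^2)$. □

Our last bound shows that additional passes do not remove the exponential loss.

**Theorem 5.** *Let $d\ge2$ be fixed. Every randomized $r$-pass algorithm for streams of insertions with ratio less than $(4/3)^{\lfloor d/2\rfloor}$ uses $\Omega(\Delta/r)$ bits, even if all profits are $1$.*

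As in [13], we reduce from multi-party set disjointness. Each of $t$ players holds a subset of a universe of size $N$. Either the sets are pairwise disjoint, or they share one element and are otherwise disjoint. Chakrabarti, Khot and Sun [7] showed that a bounded-error randomized protocol needs $\Omega(N/(t\log t))$ bits of communication to tell these cases apart. To bound the packings in the disjoint case, we use a dimension argument of the kind used for the Sperner capacity of the cyclic triangle [3, 5].

*Proof.* Let $m=\lfloor d/2\rfloor$. If $d$ is odd, give every box a last side of length $1$ and ignore that direction. Group the remaining coordinates into $m$ pairs. There is one player for each set $A$ that contains exactly one coordinate of every pair, so $t=2^m$.

The universe is the set $Y$ from the proof of Theorem 3. For each $y$ in its set, player $A$ inserts $2^m$ boxes with the sides of $Q_A(y,\ldots,y)$ and profit $1$. We call $y$ the *label* of these boxes.

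*Case: a common element $y$.* Two $y\times(1-y)$ rectangles and two $(1-y)\times y$ rectangles fit into the unit square, placed alternately in its four corners. The product of $m$ such packings has $4^m$ boxes and uses $2^m$ boxes of each player. Hence $\mathrm{OPT}\ge4^m$.

*Case: disjoint sets.* Let $B_1,\ldots,B_k$ be the boxes of a packing, in order of nondecreasing label. Define $c(B)\in\{0,1\}^{2m}$ by setting $c_i(B)=1$ if and only if coordinate $i$ of the centre of $B$ exceeds $\frac12$. All sides exceed $\frac13$. So two boxes that are separated in coordinate $i$ have centres on opposite sides of $\frac12$, and their values of $c_i$ differ.

Let $B_j$ have label $y$ and belong to player $A$. An earlier box has either a smaller label, or the same label and therefore the same player. In both cases its side in any coordinate $i\in A$ exceeds $1-y$. So it must be separated from $B_j$ in a coordinate outside $A$. It follows that the function
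$$\phi_j(\xi)=\prod_{i\notin A}\mathbf 1[\xi_i=c_i(B_j)],\qquad \xi\in\{0,1\}^{2m},$$
equals $1$ at $c(B_j)$ and vanishes at $c(B_1),\ldots,c(B_{j-1})$. Thus $\phi_1,\ldots,\phi_k$ are linearly independent.

Each $\phi_j$ is a product, over the $m$ pairs, of an affine function of the two variables of that pair. Such products span a space of dimension $3^m$. Hence $\mathrm{OPT}\le3^m$.

An $s$-bit algorithm with ratio less than $(4/3)^m$ distinguishes the two cases. The players can simulate its $r$ passes with at most $rts$ bits of communication. Therefore $s=\Omega(N/(rt^2\log t))$, which is $\Omega(\Delta/r)$ for fixed $d$. □

Two gaps remain. We do not know whether the factor $O(d)$ in Theorem 2 is necessary. For one pass without deletions, Theorems 1, 2 and 4 place the base of the exponent between $\sqrt{3/2}$ and $3/2$, and we do not know its value.

## A The information bound in Lemma 7

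Fix a line $L$. By the chain rule for mutual information,
$$\sum_{u\in L}I\big(X_u;Z\mid R,X^{(u)}\big)=I\big(X_L;Z\mid R,X_{\Gamma\setminus L}\big)\le s.$$
Let $V=(v,R,X^{(v)},Z)$. The bit $X_v$ is independent of $(v,R,X^{(v)})$, and $v$ is independent of $(X,R,Z)$. Summing over the $g$ lines, we therefore get
$$I(X_v;V)=\frac1{|\Gamma|}\sum_{u\in\Gamma}I\big(X_u;Z\mid R,X^{(u)}\big)\le\frac{sg}{|\Gamma|}.$$

Let $\mu_b$ be the distribution of $V$ given $X_v=b$, and let $\mu=(\mu_0+\mu_1)/2$ be its unconditional distribution. Both $\mu_0$ and $\mu_1$ have the same total variation distance $\theta$ from $\mu$. Pinsker's inequality gives
$$I(X_v;V)=\tfrac12D_{\mathrm{KL}}(\mu_0\|\mu)+\tfrac12D_{\mathrm{KL}}(\mu_1\|\mu)\ge\frac{2\theta^2}{\ln2}\ge\theta^2.$$
Hence $\theta\le\sqrt{sg/|\Gamma|}$, which proves the lemma. □
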